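# Uncorrected confidence bands after variable selection in quantile varying coefficient models: the role of the within-group norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for varying coefficients are often computed as if the selected model had been fixed in advance. We ask whether this is legitimate when selection is uncertain. We study spline quantile regression with longitudinal data and the adaptive group LASSO with an $L_\gamma$ within-group norm. The number of covariates is fixed, the spline dimension lies between $n^c$ and $n^{1/4-c}$, and the selection threshold is within a subpolynomial factor of the noise level. The coefficient curves may have any magnitude but may not be too spiky. For every $1<\gamma<\infty$, we prove that the selected model is asymptotically independent of the pointwise and maximal errors of the refitted curves. Uncorrected intervals and simultaneous bands therefore cover the curves of the selected model at the nominal level, conditionally on selection. No minimum signal condition or randomization is needed. For $\gamma=1$ the conclusion is false, and conditional pointwise coverage can be arbitrarily low. For $\gamma=2$ it extends to averages over short time windows but can fail for the overall time average.

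## 1. Introduction

Varying coefficient models (Hastie and Tibshirani, 1993) allow the effect of each covariate to change with time. Their quantile versions (Kim, 2007; Wang, Zhu and Zhou, 2009) describe these effects at a chosen level $\tau\in(0,1)$ of the response distribution. With $n$ subjects and $J_i$ visits for subject $i$, the model is

$$y_{ij}=x_{ij}^\top\beta(t_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le J_i. \tag{1}$$

Here $t_{ij}\in[0,1]$, $\beta=(\beta_0,\dots,\beta_p)^\top$, the first entry of $x_{ij}$ is one, and $\epsilon_{ij}$ has conditional $\tau$th quantile zero.

Tang, Wang and Zhu (2013) select covariates in (1) by penalizing the $L_\gamma$ norm of the spline coefficients of each curve. They prove the same selection consistency and convergence rate for $\gamma=1$ and $\gamma=2$, and regard the two choices as asymptotically equivalent. Their applications use $\gamma=1$ and report pointwise bands obtained by bootstrapping the selected model. This raises two questions. Can such bands be trusted when a curve is close to the selection boundary? Does the answer depend on $\gamma$?

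Parametric experience suggests that they cannot be trusted (Leeb and Pötscher, 2005). Existing remedies widen the intervals (Berk et al., 2013) or condition on the selection event (Lee et al., 2016). Conditional methods have been developed for groups (Yang et al., 2016), for additive models (Rügamer et al., 2022) and, with added randomization, for linear quantile regression (Wang, Panigrahi and He, 2024). Debiasing gives inference for the full additive model (Lu et al., 2020; Gregory et al., 2021).

The closest justification of uncorrected intervals that we know is that of Zhao et al. (2021), who give conditions under which the LASSO selects a deterministic set with probability tending to one. Recent work on quantile curves also relies on consistent selection, and explicitly does not claim uniformity near the selection boundary (Wang, Ma and Wei, 2026).

In this paper, we show that no correction is needed for $1<\gamma<\infty$, even when the selected model remains random in the limit. Under the conditions of Section 3, selection depends a little on the noise at every time, whereas the failure of a band depends on the noise at a few times. This resembles the asymptotic independence of sums and maxima (see Feng et al., 2024). However, with correlated covariates and adaptive weights, selection is not decided by a sum or a quadratic form. The main work is to show that its implicitly defined boundary is insensitive to local noise and is rarely approached closely. We also show that the result fails for $\gamma=1$, so the two norms are not equivalent for inference.

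Section 2 describes the procedure and Section 3 states the main theorem. Section 4 gives two counterexamples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. The procedure

### 2.1. Estimation

Let $\pi(t)=(B_1(t),\dots,B_q(t))^\top$ be the normalized B-splines of fixed degree $m$ on equally spaced knots. Put $\Pi_{ij}=x_{ij}\otimes\pi(t_{ij})$, $\psi(e)=\tau-1\{e<0\}$ and $\rho_\tau(e)=e\psi(e)$. For $\delta>0$, the estimator $\hat\theta$ of Tang et al. (2013) minimizes

$$\sum_{i,j}\rho_\tau(y_{ij}-\Pi_{ij}^\top\theta)+\lambda\sum_{k=1}^p\|\tilde\theta_k\|_\gamma^{-\delta}\|\theta_k\|_\gamma , \tag{2}$$

where $\theta$ has blocks $\theta_0,\dots,\theta_p\in\mathbb R^q$ and $\tilde\theta$ is the unpenalized estimator. The selected model is $\hat S(\lambda)=\{0\}\cup\{k:\hat\theta_k\ne0\}$.

For a model $S\ni0$, the refit $\check\theta^S$ minimizes the unpenalized loss over vectors that vanish outside $S$. Denote the minimum by $\mathcal L_S$. Let $\theta^S$ minimize $E\sum_j\{\rho_\tau(y_{ij}-\Pi_{ij}^\top\theta)-\rho_\tau(\epsilon_{ij})\}$ over the same vectors. As is usual in selective inference, the target is the curve of the selected model, $\beta^S_k=\pi^\top\theta^S_k$. It is estimated by $\check\beta_k^S=\pi^\top\check\theta_k^S$. Any measurable choice among minimizers is allowed.

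### 2.2. Selection of the tuning parameter

Pointwise standard errors have order $\sigma=(q/n)^{1/2}$. On this scale the penalty level is

$$\nu=\lambda\,\sigma^{1-\delta}q^{(1-\delta)/\gamma-1}.$$

Roughly, a curve is retained when its size exceeds $\nu^{1/(1+\delta)}$ standard errors.

We allow two definitions of the final model $\hat S$. In the first, $\hat S=\hat S(\lambda)$ for a deterministic $\lambda$. In the second, $\hat S$ minimizes

$$\mathrm{SIC}(S)=\log\mathcal L_S+\frac{\log N}{2N}\,q|S|,\qquad N=\sum_iJ_i, \tag{3}$$

among the models $\hat S(\lambda)$ obtained on a deterministic grid of $\lambda$ values. Unlike the criterion of Tang et al. (2013), (3) is evaluated at the refit.

### 2.3. Confidence bands

For an interval $I\subset[0,1]$, possibly a single point, write $g(I)$ for the average of a function $g$ over $I$. Let $\mathcal T$ be a nonempty set of pairs $(k,I)$ with $k\in S$ and $I$ of length at most $\ell$. Take deterministic scales $v(k,I)\asymp\sigma\|\pi(I)\|_2$, such as the asymptotic standard errors, and define

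$$M_S=\sup_{(k,I)\in\mathcal T}\frac{|\check\beta_k^S(I)-\beta_k^S(I)|}{v(k,I)} .$$

The band with half-widths $x\,v(k,I)$ covers its target exactly when $M_S\le x$. The case $\ell=0$ includes pointwise intervals and bands that are simultaneous over all times and all selected curves.

## 3. Large-sample properties

The integer $p$ is fixed, while the distribution of the data may change with $n$. Let $K_n\ge\log n$ satisfy $K_n=n^{o(1)}$. We assume the following, with fixed positive constants $c,C$.

**A1.** The subjects are independent and identically distributed, $1\le J_i\le C$ and $\|x_{ij}\|_2\le C$. The matrix measure $B\mapsto E\sum_j1\{t_{ij}\in B\}x_{ij}x_{ij}^\top$ has a density on $[0,1]$ with eigenvalues in $[c,C]$.

**A2.** Given the design of subject $i$, the error $\epsilon_{ij}$ has $\tau$th quantile zero and a density $f_{ij}\le C$. This density is $C$-Lipschitz, and $f_{ij}(0)\ge c$.

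**A3.** Given that design, the covariance matrix of $(\psi(\epsilon_{ij}))_{j\le J_i}$ has eigenvalues at least $c$.

**A4.** $n^c\le q\le n^{1/4-c}$.

**A5.** There is $\theta^0$ with $\|\beta_k-\pi^\top\theta_k^0\|_\infty\le K_n\sigma$ for all $k$. For $k\ge1$, $\|\beta_k\|_\infty\le K_n(\sigma+\int_0^1|\beta_k|)$.

**A6.** Every value of $\lambda$ used satisfies $K_n^{-1}\le\nu\le K_n$.

Assumption A4 and the first part of A5 hold for Hölder curves of order $r_0\in(3/2,m+1]$ with $q\asymp n^{1/(2r_0+1)}$. The second part of A5 excludes tall narrow spikes. It holds for fixed continuous shapes multiplied by arbitrary sequences of scalars, so it is not a minimum signal condition.

**Theorem 1.** *Suppose A1–A6 hold, $1<\gamma<\infty$ and $\delta>0$. If (3) is used, suppose also that the grid has at most $K_n$ points and that $E\sum_j\epsilon_{ij}^2\le C$. There are $C_1,c_1>0$ such that, for all large $n$ and every $S$ and $\mathcal T$,*

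$$\sup_x\left|P(\hat S=S,\ M_S\le x)-P(\hat S=S)P(M_S\le x)\right|\le K_n^{C_1}\ell^{1/10}+n^{-c_1}.$$

*The bound is uniform over all distributions and tunings that satisfy the assumptions with the same constants and the same $K_n$.*

**Corollary 1.** *Under the conditions of Theorem 1, let $K_n^{C_1}\ell^{1/10}\to0$ and $\liminf P(\hat S=S)>0$. Suppose that the half-widths $x_nv(k,I)$ have limiting coverage $1-\alpha\in(0,1)$ when $S$ is fixed in advance. Then their coverage conditional on $\hat S=S$ also tends to $1-\alpha$. The same holds for estimated half-widths with uniform relative error $o_p(1/\log n)$, or $o_p(1)$ if $\mathcal T$ is a single pair.*

For a single pair one may take the usual normal critical value $x_n=z_{\alpha/2}$ and the sandwich variance

$$v^2(k,I)=\sigma^2\pi(I)^\top(H_S^{-1}\Sigma_SH_S^{-1})_{kk}\,\pi(I). \tag{4}$$

Here the subscript $S$ denotes a principal submatrix, and

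$$H=qE\sum_jf_{ij}(0)\Pi_{ij}\Pi_{ij}^\top,\qquad \Sigma=q\operatorname{Cov}\Big\{\sum_j\psi(\epsilon_{ij})\Pi_{ij}\Big\}.$$

**Remark 1.** Assumption A6 includes selection consistent tunings. For fixed curves with approximation error $O(\sigma)$, it is enough that $\nu/(\log n)^{1+\delta}\to\infty$. The heavier tuning in assumption A7 of Tang et al. (2013) forces $\nu/\sqrt q\to\infty$ and is not covered here.

**Remark 2.** Suppose that $S$ contains every nonzero curve and that the approximation error is $o(\sigma/\sqrt{\log n})$. Then Corollary 1 with $\ell=0$ holds for the true curves $\beta_k$ as well.

## 4. Two examples

Both examples have $p=1$, $J_i=1$, $\beta_0=0$, cubic splines and $q\asymp n^{1/7}$. The time is uniform and the covariate equals $\pm1$ with equal probability. The error is normal, with $\tau$th quantile zero and density one at zero. These three variables are independent. Intervals have nominal level $1-\alpha$ and use the variance (4).

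**Theorem 2.** *Fix $\delta>0$. In each case below there are curves $\beta_1$, depending on $n$, and deterministic $\lambda$ with the stated properties, such that A1–A6 hold with $K_n$ a power of $\log n$.*

*(a) Let $\gamma=1$, $t_0\in(0,1)$ and $\varepsilon>0$. The curves have uniformly bounded third derivatives, and $P(1\in\hat S)$ has a positive limit. Conditional on $1\in\hat S$, the interval for $\beta_1^{\hat S}(t_0)$ has coverage at most $\varepsilon+o(1)$.*

*(b) Let $\gamma=2$. The curves are constant in time, and $P(1\in\hat S)\to\alpha/2$. Conditional on $1\in\hat S$, the coverage of the interval for $\int_0^1\beta_1$ tends to zero.*

Theorem 1 applies to the data in (a) for every $\gamma\in(1,\infty)$, so the failure is due to the norm. With $\gamma=1$, a curve enters the model through its largest local score, and the estimate near that time is biased by selection.

Theorem 1 also applies in (b), where the selected model is random in the limit. In that example the simultaneous band has the nominal conditional coverage, while the interval for the time average has none.

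## 5. Discussion

Under A1–A6, selecting whole curves with $1<\gamma<\infty$ has no asymptotic cost for local inference about them. Theorem 2 shows that neither the condition $\gamma>1$ nor the restriction to short windows can be dropped. This gives a reason to prefer $\gamma=2$ to the computationally simpler $\gamma=1$ when uncorrected bands are reported.

The results are asymptotic in $q$, and the exponents have not been optimized. They give no guarantee for very small bases, and we report no numerical study. We have not treated growing $p$, data-driven knots, or a criterion based on the zero residuals of the penalized fit. Corollary 1 takes the accuracy of estimated widths in a fixed model as a hypothesis; it does not prove that accuracy for the bootstrap.

## Appendix

Write $K=K_n$. The constants $c,C>0$ and the quantity $L$, always a fixed power of $K$, may change from line to line. Thus $Ln^{-c}\le n^{-c/2}$ for large $n$. "With overwhelming probability" (w.o.p.) means with probability $1-O(n^{-A})$ for every $A$.

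For a vector $x$ put $|x|_a=q^{-1/a}\|x\|_a$. On $\mathbb R^q$ this is increasing in $a$. Let $\gamma^*=\gamma/(\gamma-1)$, and let $\phi_a(x)=\operatorname{sign}(x)|x|^{a-1}$ act coordinatewise.

B-splines are nonnegative, sum to one and have supports of length $O(1/q)$. They satisfy $q\int(\pi^\top x)^2\asymp\|x\|_2^2$ and $\|\pi^\top x\|_\infty\asymp\|x\|_\infty$ (de Boor, 2001). By A1–A3, the eigenvalues of $H$ and $\Sigma$ therefore lie in $[c,C]$, and both matrices have bounded absolute row sums. An entry of $H$ vanishes when its two spline indices differ by more than $m$.

With $u=\theta/\sigma$, criterion (2) becomes

$$\mathcal L(u)+q\sum_{k\ge1}\mu_k|u_k|_\gamma,\qquad \mathcal L(u)=\sum_{i,j}\rho_\tau(y_{ij}-\sigma\Pi_{ij}^\top u),\qquad \mu_k=\nu|\tilde\theta_k/\sigma|_\gamma^{-\delta}.$$

**Lemma 1.** *If $Hx+r=z$ and $x_ir_i\ge0$ for every coordinate $i$, then $\|x\|_\infty+\|r\|_\infty\le C\|z\|_\infty$. In particular, $H^{-1}$ is bounded on $\ell_\infty$ and, by symmetry, on $\ell_1$. The same holds for principal submatrices of $H$.*

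*Proof.* We use the exponential weights of Combes and Thomas (1973). Fix a spline index $l_0$, and let $D$ multiply the coordinates with spline index $l$ by $e^{-a|l-l_0|}$. Since $H$ is banded, $\|DHD^{-1}-H\|_2\le Ca$ for $a\le1$. For a small constant $a$,

$$c\|Dx\|_2^2\le x^\top D^2Hx\le x^\top D^2z\le C\|Dx\|_2\|z\|_\infty .$$

This bounds the coordinates of $x$ with index $l_0$. Finally, $r=z-Hx$. ∎

Put $b=(q/\sigma)E\sum_jf_{ij}(0)\Pi_{ij}x_{ij}^\top\beta(t_{ij})$ and $u^*=H^{-1}b$. Then

$$\|b-H\theta^0/\sigma\|_\infty\le C\sigma^{-1}\max_k\|\beta_k-\pi^\top\theta^0_k\|_\infty . \tag{5}$$

Lemma 1 and A5 now give

$$\|u^*-\theta^0/\sigma\|_\infty\le L,\qquad \|u_k^*\|_\infty\le L(1+|u_k^*|_1)\quad(k\ge1). \tag{6}$$

**Lemma 2.** *On an enlarged probability space there is $s\sim N(b,\Sigma)$ with the following property. Let $U=\{u:\|u-u^*\|_2\le R\}$, where $R=K^{C_0}\sqrt q$ and $C_0$ is any constant. With probability at least $1-n^{-c}$, both of the following hold.*

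*(a) $\|g-(Hu-s)\|_2\le n^{-c}$ for all $u\in U$ and $g\in\partial\mathcal L(u)$.*

*(b) Let $\mathcal P$ be a finite convex function or the convex indicator of a subspace. Suppose that the minimizer $u^\circ$ of $\frac12u^\top Hu-s^\top u+\mathcal P(u)$ satisfies $\|u^\circ-u^*\|_2\le R-1$. Then every minimizer of $\mathcal L+\mathcal P$ is within $Cn^{-c}$ of $u^\circ$. It solves the same quadratic problem with $s$ replaced by some $s'$ with $\|s'-s\|_2\le n^{-c}$.*

*Both statements hold deterministically for the expected loss, with $b$ in place of $s$.*

*Proof.* Put $d_{ij}=\sigma\Pi_{ij}^\top u-x_{ij}^\top\beta(t_{ij})$ and

$$\Xi(u)=\sigma\sum_{i,j}\psi(\epsilon_{ij}-d_{ij})\Pi_{ij},\qquad \xi=\sigma\sum_{i,j}\psi(\epsilon_{ij})\Pi_{ij}.$$

On $U$ we have $|d_{ij}|\le L\sigma\sqrt q$ and $E\sum_jd_{ij}^2\le L\sigma^2$. For a unit vector $a$, we have $E\sum_j(a^\top\Pi_{ij})^2\le C/q$. By A2 and the Cauchy–Schwarz inequality,

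$$|a^\top\{E\Xi(u)-b+Hu\}|\le C\sigma nE\sum_j|a^\top\Pi_{ij}|d_{ij}^2\le L\sigma q\le n^{-c}.$$

The variable $a^\top\{\Xi(u)-\xi\}$ is a sum of $n$ independent terms, each bounded by $C\sigma$. Their total variance is at most $L\sigma\sqrt q$. Take a $1/2$-net of unit vectors and a $1/n$-net of $U$, giving $\exp(Cq\log n)$ pairs. By Bernstein's inequality, w.o.p. all the centered sums are at most

$$L(\sigma q^{3/2})^{1/2}+L\sigma q\le n^{-c}.$$

The last inequality uses $\sigma q^{3/2}=q^2/\sqrt n$ and A4.

At a net point, the number of residuals of absolute value at most $C\sigma/n$ has mean $O(\sigma)$. By Bernstein's inequality again, w.o.p. this number is at most $Cq\log n$ at every net point. If $u$ is within $1/n$ of a net point $u'$, only those observations contribute to the difference between an element of $-\partial\mathcal L(u)$ and $\Xi(u')$. That difference is therefore $O(\sigma q\log n)$. This proves (a) with $b+\xi$ in place of $s$.

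Zhai (2018) proved that a normalized sum of $n$ centered i.i.d. vectors in $\mathbb R^d$, each of norm at most $B$, is within $5\sqrt d\,B(1+\log n)/\sqrt n$ of the matching Gaussian law in the $W_2$ distance. For $\xi$ we have $d=O(q)$ and $B=O(\sqrt q)$, so this distance is at most $n^{-c}$. Coupling and Markov's inequality give (a).

For (b), let $\hat u$ be a minimizer. Let $u$ be the point of the segment $[u^\circ,\hat u]$ at distance $d=\min(1,\|\hat u-u^\circ\|_2)$ from $u^\circ$. By convexity there are $g\in\partial\mathcal L(u)$ and $r\in\partial\mathcal P(u)$ with $(g+r)^\top(u-u^\circ)\le0$. Since $s-Hu^\circ\in\partial\mathcal P(u^\circ)$, monotonicity of $\partial\mathcal P$ and (a) give $cd^2\le n^{-c}d$. Hence $u=\hat u$. Now take $g$ from the optimality condition at $\hat u$ and set $s'=H\hat u-g$. ∎

For a set of groups $A\ni0$, let $u^A(z,\mu)$ minimize

$$\tfrac12u^\top H_Au-z^\top u+q\sum_{j\in A\setminus\{0\}}\mu_j|u_j|_\gamma .$$

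As a function of $z$, it is the gradient of a convex conjugate, and its increments satisfy $\Delta z^\top\Delta u\ge\Delta u^\top H_A\Delta u$. It is therefore $C$-Lipschitz in $\ell_2$. Almost everywhere its Jacobian is symmetric and satisfies

$$0\preceq\nabla u^A\preceq H_A^{-1}. \tag{7}$$

Write $d(\mu,\mu')=\max_j|\log(\mu_j'/\mu_j)|$.

**Lemma 3.** *Let $1<\gamma<\infty$, and let $L_0$ be any fixed power of $K$. Put*

$$\mathcal Z_A=\{z:\|H_A^{-1}z-u_A^*\|_\infty<L_0\},\qquad \mathcal M=\{\mu:L_0^{-1}(1+|u_j^*|_1)^{-\delta}\le\mu_j\le L_0\ \text{ for all } j\}.$$

*For $z,z'\in\mathcal Z_A$ and $\mu,\mu'\in\mathcal M$ with $d(\mu,\mu')\le1$:*

*(a) $\|u^A(z,\mu)-u_A^*\|_\infty\le L$;*

*(b) $|u^A(z',\mu')-u^A(z,\mu)|_1\le L\{|z'-z|_1+d(\mu,\mu')\}$.*

*Proof.* Write $u=u^A(z,\mu)$, $\bar u=H_A^{-1}z$ and $r=H_A(\bar u-u)$. The optimality conditions give $r_0=0$ and, for $j\ne0$,

$$u_j=a_je_j,\qquad r_j=\mu_j\phi_\gamma(e_j),\qquad a_j=|u_j|_\gamma,\qquad |e_j|_\gamma\le1.$$

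When $a_j=0$, the second equation defines $e_j$. Since $|r_j|_1\le\mu_j\le L_0$, the $\ell_1$ bound on $H_A^{-1}$ gives $|u_j-\bar u_j|_1\le L_1$ for a power $L_1\ge1$ of $K$. Call $j\ne0$ *large* if $|\bar u_j|_1\ge2L_1$, and *small* otherwise.

For large $j$ we have $a_j\ge|\bar u_j|_1/2\ge1$, so $\|\bar u_j/a_j\|_\infty\le L$ by (6). Thus $r_j^\circ=\mu_j\phi_\gamma(\bar u_j/a_j)$ has entries at most $L$ in absolute value. Moreover, $r_j-r_j^\circ$ and $u_j-\bar u_j$ have the same signs coordinatewise.

For small $j$ we have $\|\bar u_j\|_\infty\le L$, and the coordinatewise products of $u_j$ and $r_j$ are nonnegative.

Apply Lemma 1 to the pair of vectors whose blocks are $(u_j-\bar u_j,\ r_j-r_j^\circ)$ for large $j$, $(u_j,r_j)$ for small $j$, and $(u_0-\bar u_0,0)$ for $j=0$. The corresponding right-hand side has sup norm at most $L$. Hence $\|u-\bar u\|_\infty+\|r\|_\infty\le L$, which proves (a).

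We also obtain $\|e_j\|_\infty\le L$. For large $j$, use $e_j=u_j/a_j$. For small $j$, we have $\mu_j\ge1/L$ and $\|e_j\|_\infty=(\|r_j\|_\infty/\mu_j)^{1/(\gamma-1)}$.

For (b), first let $\mu'=\mu$. Decompose $\Delta u_j=(\Delta a_j)e_j'+a_j\Delta e_j$. The coordinatewise products of $a_j\Delta e_j$ and $\Delta r_j$ are nonnegative, and $H_A\Delta u+\Delta r=\Delta z$. Lemma 1 gives

$$\|\Delta u\|_\infty\le C\|\Delta z\|_\infty+L\max_j|\Delta a_j|.$$

With $\kappa=\min(1,2/\gamma)$, interpolation and the $\ell_2$ bound give

$$|\Delta a_j|\le|\Delta u_j|_\gamma\le|\Delta u_j|_2^\kappa\|\Delta u\|_\infty^{1-\kappa}\le C\|\Delta z\|_\infty^\kappa\|\Delta u\|_\infty^{1-\kappa}.$$

Together these imply $\|\Delta u\|_\infty\le L\|\Delta z\|_\infty$. The Jacobian is symmetric, so its $\ell_1$ operator norm is also at most $L$ almost everywhere. As $\mathcal Z_A$ is open and convex, (b) follows for $\mu'=\mu$.

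In general, $u^A(z,\mu)=u^A(z'',\mu')$, where $z''_0=z_0$ and $z_j''=z_j+(\mu_j'/\mu_j-1)r_j$. Since $\|z''-z\|_\infty\le Ld(\mu,\mu')$, the case just proved applies with a larger $L_0$. ∎

We next describe the selection boundary. Let $G=\{s:\|s-b\|_\infty<K\}$. The Gaussian vector $s$ satisfies $\|s-b\|_\infty\le K/2$ w.o.p. For a small constant $c_0$, fixed in Lemma 4, put $[x]_a=\max(|x|_a,c_0)$. For $s\in G$ define

$$\tilde u=H^{-1}s,\qquad \mu_j(s)=\nu[\tilde u_j]_\gamma^{-\delta}.$$

By (6), we can choose $L_0$ so that $G\subset\mathcal Z_{\{0,\dots,p\}}$ and $\mathcal M$ contains every $\mu$ with $d(\mu,\mu(s))\le1$ for some $s\in G$. Let $L_2$ be the resulting bound in Lemma 3(a). Call $k\ge1$ *strong* if $\|u_k^*\|_\infty>L_2$, and *weak* otherwise. The full quadratic problem retains every strong group.

If $A$ omits only weak groups, then

$$H_A^{-1}s_A=\tilde u_A+H_A^{-1}H_{A,A^c}\tilde u_{A^c},\qquad \|H_A^{-1}s_A-u_A^*\|_\infty\le L. \tag{8}$$

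So Lemma 3, with a larger $L_0$, applies to the set $A=-k$ that omits one weak group $k$. Define

$$g_k(s,\mu)=s_k-H_{k,-k}\,u^{-k}(s_{-k},\mu),\qquad \Phi_k(s,\mu)=\log[g_k(s,\mu)]_{\gamma^*}-\log\mu_k .$$

The full quadratic problem drops group $k$ if and only if $|g_k|_{\gamma^*}\le\mu_k$. Writing $g_k=H_{kk}\tilde u_k+H_{k,-k}(\tilde u_{-k}-u^{-k})$ shows that $\|g_k\|_\infty\le L$.

By convexity, $|x|_a-|x'|_a\le(\|x\|_\infty/|x|_a)^{a-1}|x-x'|_1$. Hence $\log[\,\cdot\,]_a$ is $L$-Lipschitz in $|\cdot|_1$ on the vectors with $\|x\|_\infty\le L[x]_a$. These include $\tilde u_j$ and $g_k$. With Lemma 3(b), we obtain for $s,s'\in G$ and $d(\mu,\mu')\le1$

$$d(\mu(s),\mu(s'))\le L|s-s'|_1,\qquad |\Phi_k(s,\mu)-\Phi_k(s',\mu')|\le L\{|s-s'|_1+d(\mu,\mu')\}. \tag{9}$$

**Lemma 4.** *Let $1<\gamma<\infty$ and $s\sim N(b,\Sigma)$. If $c_0$ is small enough, then w.o.p. $|\tilde u_j|_1\ge2c_0$ for all $j$, and $|g_k(s,\mu(s))|_1\ge2c_0$ for all weak $k$. Moreover, for weak $k$ and every $\vartheta>0$,*

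$$P\{s\in G,\ |\Phi_k(s,\mu(s))|\le\vartheta/\sqrt q\}\le L(\vartheta+n^{-1}).$$

*Proof.* *Step 1: a direction that fixes the other weights.* For $j\ne k$, round $\log\mu_j(s)$ to the nearest multiple of $n^{-2}$, leaving $\mu_k(s)$ unchanged. Call the result $\bar\mu(s)$ and put $\Psi(s)=\Phi_k(s,\bar\mu(s))$. By (9), rounding changes $\Phi_k$ by at most $Ln^{-2}$, and $\bar\mu_{-k}$ takes at most $n^C$ values on $G$. It suffices to treat $\Psi$.

Let $\iota$ embed $\mathbb R^q$ as block $k$. For a small constant $c_2$, write $s=s^\circ+c_2\iota\eta$. Here $\eta\sim N(0,I_q)$ is independent of the Gaussian vector $s^\circ$, whose covariance has eigenvalues in $[c,C]$.

Consider the direction $w=H\iota\eta$. Moving $s$ along $w$ moves $\tilde u_k$ along $\eta$. It leaves $\tilde u_{-k}$, and hence $\bar\mu_{-k}$, fixed. It moves $g_k$ with velocity $W\eta$, where

$$W=H_{kk}-H_{k,-k}\,\nabla u^{-k}(s^\circ_{-k},\bar\mu_{-k})\,H_{-k,k}.$$

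This Jacobian exists almost surely for all rounded values. By (7), $W$ lies between a Schur complement of $H$ and $H_{kk}$, so its eigenvalues are in $[c,C]$. When the truncations at $c_0$ are inactive,

$$\partial_w\Psi=\delta\,\frac{\phi_\gamma(\tilde u_k)^\top\eta}{q|\tilde u_k|_\gamma^\gamma}+\frac{\phi_{\gamma^*}(g_k)^\top W\eta}{q|g_k|_{\gamma^*}^{\gamma^*}}. \tag{10}$$

*Step 2: the derivative is positive.* Fix $s^\circ\in G$ and one possible value of $\bar\mu_{-k}$, treated as a constant. Then $W$ is fixed, and

$$\tilde u_k=x_1+c_2(H^{-1})_{kk}\eta,\qquad g_k=x_2+c_2\eta,$$

with $\|x_1\|_\infty,\|x_2\|_\infty\le L$. Each numerator in (10) thus has the form $T=\sum_l\phi_a(X_l)Y_l$, where $a>1$, $X=x+A\eta$ and $Y=B\eta$. The matrices $A$ and $B$ are symmetric with eigenvalues in $[c,C]$, and one of them is a multiple of the identity. Hence $\operatorname{Cov}(X_l,Y_l)\ge c$. Gaussian integration by parts gives

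$$ET=(a-1)\sum_l\operatorname{Cov}(X_l,Y_l)E|X_l|^{a-2}\ge q/L,$$

because $P(1\le|X_l|\le L)\ge c$.

If $a<2$, replace $\phi_a$ on $[-q^{-1/4},q^{-1/4}]$ by its chord. This changes $T$ by at most $q^{-(a-1)/4}\|Y\|_1$ and makes the function $q^{1/4}$-Lipschitz. If $a\ge2$, no change is needed. In either case, the Euclidean norm of the gradient in $\eta$ has $L^h$ norm at most $C_hLq^{3/4}$ for every fixed $h\ge2$. The Gaussian inequality $E|F-EF|^h\le C_hE\|\nabla F\|_2^h$ (Pisier, 1986) now yields

$$\|T-ET\|_{L^h}\le C_hLq^{1-c},$$

with $c$ and $L$ independent of $h$. By Markov's inequality and A4, $T\ge q/L$ w.o.p.

Also, $|X|_1$ has mean at least $c$ and is $C/\sqrt q$-Lipschitz in $\eta$. For small $c_0$, Gaussian concentration gives $|X|_1\ge3c_0$ w.o.p. The same argument applies directly to each Gaussian vector $\tilde u_j$.

Take a union bound over the rounded values. With Lemma 3(b), this proves the first assertion. The denominators in (10) are at most $Lq$ on $G$, so we also have $\partial_w\Psi\ge1/L_3$ w.o.p., for a power $L_3$ of $K$.

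*Step 3: integration along lines.* W.o.p., $\|\eta\|_2\in[\sqrt q/2,2\sqrt q]$. Given such an $\eta$, write $s=s^\perp+\zeta w$, where $\zeta\sim N(0,\varsigma^2)$ is independent of $s^\perp$ and $\varsigma\asymp q^{-1/2}$.

Let $\mathcal I$ be the interval of $t$ with $|t|\le2\varsigma\sqrt{\log n}$ and $s^\perp+tw\in G$. On $\mathcal I$, the function $t\mapsto\Psi(s^\perp+tw)$ is $L$-Lipschitz by (9). Let $\mathcal B\subset\mathcal I$ be the set on which its derivative is undefined or less than $1/L_3$. The density of $\zeta$ is at least $n^{-2}$ on $\mathcal I$, so Step 2 gives $E|\mathcal B|\le n^{-2}$, where $|\mathcal B|$ is Lebesgue measure.

If $|\Psi|\le\vartheta/\sqrt q$ at two points $t_1<t_2$ of $\mathcal I$, then

$$2\vartheta/\sqrt q\ge(t_2-t_1-|\mathcal B|)/L_3-L|\mathcal B|.$$

The set of such points therefore has diameter at most $L(\vartheta/\sqrt q+|\mathcal B|)$. The density of $\zeta$ is at most $C\sqrt q$, and $P(|\zeta|>2\varsigma\sqrt{\log n})\le2n^{-2}$. The lemma follows. ∎

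**Proof of Theorem 1.** Call a function $\Phi$ on $G$ a *margin* if it is $L$-Lipschitz in $|\cdot|_1$ and

$$P\{s\in G,\ |\Phi(s)|\le\vartheta/\sqrt q\}\le L(\vartheta^{1/2}+n^{-1})\quad\text{for all }\vartheta>0. \tag{11}$$

By (9) and Lemma 4, $\Phi_k(s,\mu(s))$ is a margin for each weak $k$. We first show that $\hat S=\mathfrak m(s)$ with probability at least $1-n^{-c}$, where $\mathfrak m$ is a fixed function of the signs of at most $L$ margins.

*Step 1: deterministic $\lambda$.* By Lemma 2(b), $\tilde\theta/\sigma=H^{-1}s'$ with $\|s'-s\|_2\le n^{-c}$. By Lemma 4 the truncations are inactive, so the actual weights are $\mu(s')$. Lemmas 3(a) and 2(b) then show that $\hat\theta/\sigma$ solves the full quadratic problem at $(s'',\mu(s'))$, with $\|s''-s\|_2\le n^{-c}$.

Thus every strong group is selected, and a weak group $k$ is selected if and only if $\Phi_k(s'',\mu(s'))>0$. By (9), this quantity differs from $\Phi_k(s,\mu(s))$ by at most $Ln^{-c}/\sqrt q$. By (11), their signs agree with probability at least $1-n^{-c}$.

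*Step 2: tuning by (3).* Apply Step 1 at each grid point. It remains to compare two distinct models $S,S'$ that contain all strong groups. Let $\Delta=H_S^{-1}-H_{S'}^{-1}$, with both inverses padded by zeros. By (8) and Lemma 2(b), both refits lie in $U$. Integrating Lemma 2(a) along the segment between them gives

$$\mathcal L_S-\mathcal L_{S'}=-\tfrac12s^\top\Delta s+O(n^{-c}\sqrt q).$$

The inequality $\mathrm{SIC}(S)\le\mathrm{SIC}(S')$ compares this difference with

$$\mathcal L_{S'}\left[\exp\{(|S'|-|S|)q\log N/(2N)\}-1\right]. \tag{12}$$

We have $\mathcal L_{S'}=\mathcal L(u^*)+O(Lq)=\sum_{i,j}\rho_\tau(\epsilon_{ij})+O(L\sigma n)$. By Chebyshev's inequality, with probability at least $1-C/q$, both $\sum_{i,j}\rho_\tau(\epsilon_{ij})$ and $N$ are within $\sigma n$ of their means, which have order $n$. Hence (12) equals $d_n+O(L\sigma q)=d_n+o(1)$ for a deterministic $d_n$.

The comparison is therefore decided by $\Phi(s)=(\frac12s^\top\Delta s+d_n)/q$, up to an error $n^{-c}/\sqrt q$. We check that $\Phi$ is a margin.

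Since $\Delta Hu=0$ for $u$ supported in $S\cap S'$, we have $\|\Delta s\|_\infty\le L$ on $G$. This gives the Lipschitz bound. For a group belonging to only one of the two models, the diagonal block of $\Delta$ has all singular values at least $c$. Hence $\operatorname{Var}(s^\top\Delta s)\ge c\|\Delta\|_F^2\ge cq$. Every quadratic polynomial $Q$ of a Gaussian vector satisfies $P\{|Q|\le t(EQ^2)^{1/2}\}\le Ct^{1/2}$ (Carbery and Wright, 2001). This gives (11).

*Step 3: the estimation error.* If $S$ omits a strong group, then $P(\hat S=S)\le n^{-c}$ and there is nothing to prove. Otherwise, apply (8) and Lemma 2(b) to the sample loss and to the expected loss. With probability at least $1-n^{-c}$,

$$\|(\check\theta^S-\theta^S)/\sigma-H_S^{-1}(s-b)_S\|_2\le Cn^{-c}. \tag{13}$$

Each $\pi(I)$ has $O(1+q\ell)$ nonzero entries. Once the knot intervals containing the endpoints of $I$ are fixed, $\pi(I)$ lies in a subspace of dimension at most $2m+3$. The vectors $\sigma\pi(I)/v(k,I)$ therefore have a $1/n$-net of size at most $n^C$. By (13) and Lemma 1,

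$$|M_S-M(s)|\le n^{-c},\qquad M(s)=\max_{a\in\mathcal A}|a^\top(s-b)|,$$

where $|\mathcal A|\le n^C$, $\|a\|_2\asymp1$ and $\|a\|_1\le C(1+q\ell)^{1/2}$.

Nazarov's inequality states that the maximum of $d\ge2$ centered jointly Gaussian variables, with variances bounded below, falls in a given interval of length $\vartheta$ with probability at most $C\vartheta\sqrt{\log d}$ (Chernozhukov et al., 2017, Lemma A.1). Thus

$$\sup_xP\{|M(s)-x|\le\vartheta\}\le C\vartheta\sqrt{\log n}. \tag{14}$$

*Step 4: independence.* Let $\mathcal E=\{s\in G:\mathfrak m(s)=S\}$. With distance measured in $|\cdot|_1$, define

$$F_1(s)=\{1-\sqrt q\operatorname{dist}(s,\mathcal E)/\vartheta\}_+,\qquad F_2(s)=\{1-(M(s)-x)_+/\vartheta\}_+ .$$

On $G$, the function $F_1$ equals $1_{\mathcal E}$ unless some margin has absolute value at most $L\vartheta/\sqrt q$. The function $F_2$ equals $1\{M\le x\}$ unless $|M-x|\le\vartheta$. Almost everywhere,

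$$\|\nabla F_1\|_\infty\le\frac1{\vartheta\sqrt q},\qquad \|\nabla F_2\|_1\le\frac{C(1+q\ell)^{1/2}}{\vartheta}.$$

We use the Gaussian covariance identity (Bobkov et al., 2001),

$$\operatorname{Cov}\{F_1(s),F_2(s)\}=\int_0^1E\,\nabla F_1(s)^\top\Sigma\,\nabla F_2(s_t)\,dt,$$

where $s_t$ is a jointly Gaussian copy of $s$ with cross-covariance $t\Sigma$. As $\Sigma$ has bounded absolute row sums, the covariance is at most $C(\ell+1/q)^{1/2}\vartheta^{-2}$ in absolute value.

By (11) and (14), the quantity in the theorem is at most

$$L\vartheta^{1/2}+C(\ell+1/q)^{1/2}\vartheta^{-2}+n^{-c}$$

for $\vartheta\le2$. Take $\vartheta=(\ell+1/q)^{1/5}$ and use A4. ∎

**Proofs of Corollary 1 and the remarks.** For deterministic widths, divide the bound of Theorem 1 by $P(\hat S=S)$. Step 3 shows that $x_n=O(\sqrt{\log n})$, so by (14) a relative change of $o_p(1/\log n)$ in the widths is negligible. For a single pair, $x_n=O(1)$ and (14) holds without the logarithm. Formula (4) follows from (13).

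For both remarks, take $\theta_k^0=0$ for the zero curves. In Remark 2, (5) and Lemmas 1 and 2 give $\|\beta_k^S-\beta_k\|_\infty=o(\sigma/\sqrt{\log n})$, and (14) applies again.

In Remark 1, the following hold with probability tending to one. The nonzero curves are strong and have $\mu_j=o(1)$. The zero curves have $\|\tilde u_k\|_\infty\le C\log n$, so $\mu_k\ge c\nu(\log n)^{-\delta}$. The inverses in Lemma 1 are bounded on $\ell_{\gamma^*}$ by interpolation. Hence, at the quadratic solution restricted to the true model, each omitted block of the score has $|\cdot|_{\gamma^*}$ norm $O(\log n)=o(\mu_k)$. That solution is therefore the unrestricted one. The argument is unchanged by the perturbations of $s$ in Step 1. ∎

**Proof of Theorem 2.** Here $H=\operatorname{diag}(\Gamma,\Gamma)$ with $\Gamma=q\int\pi\pi^\top$, and $\Sigma=\tau(1-\tau)H$. In both constructions, $u^*$ and all the quadratic minimizers have Euclidean norm at most $L\sqrt q$ w.o.p. So Lemma 2 applies, also for $\gamma=1$. With probability tending to one, group 1 is selected if and only if

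$$|\Gamma^{-1}s_1+e|_\gamma^\delta\,|s_1+e'|_{\gamma^*}>\nu, \tag{15}$$

where $\|e\|_2+\|e'\|_2\le Cn^{-c}$. Put $\xi=s_1-b_1$.

(a) Let $\kappa=q-3$ be the number of knot intervals, and put $w=\log n$ and $h=w^3$. Let $B_l$ be the B-spline whose center $t_l$ is nearest to $t_0$, so that $B_l(t_0)\ge c$. Choose a smooth $\chi$ supported in $[-1,1]$, equal to $1-x^2$ for $|x|\le1/2$ and with values in $[0,3/4]$ elsewhere. Set

$$\beta_1(t)=\sigma h\,\chi\{\kappa(t-t_l)/w\}.$$

Its third derivative is $O(\sigma q^3)=O(1)$. Its spline approximation error is therefore $O(q^{-3})=O(\sigma)$, and A5 holds.

Let $V$ have the centered cubic B-spline density on $[-2,2]$. Then $b_{1,l+j}=(q/\kappa)hE\chi\{(j+V)/w\}\ge0$. For $|j|\le w/4$, we have $b_{1,l}-b_{1,l+j}=(q/\kappa)hj^2/w^2$. For all other $j$, the difference is at least $ch$. So $b_{1,l}$ exceeds every other coordinate by at least $\log n$. Since $\|\xi\|_\infty=O_p(\sqrt{\log n})$, we have $\|s_1\|_\infty=b_{1,l}+\xi_l$ with probability tending to one.

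Put $A_n=E|\Gamma^{-1}s_1|_1$. Then $A_n\asymp1$, and Gaussian concentration gives $|\Gamma^{-1}s_1|_1=A_n+O_p(q^{-1/2})$. For a fixed $z$, choose

$$\nu=A_n^\delta\{b_{1,l}+z\operatorname{sd}(\xi_l)\}\asymp(\log n)^3.$$

By (15), the selection event differs from $\{Z_1>z\}$ by an event of probability $o(1)$, where $Z_1=\xi_l/\operatorname{sd}(\xi_l)$.

By Lemma 2, the standardized error at $t_0$ is $Z_2+o_p(1)$, where $Z_2$ is the standardized version of $\pi(t_0)^\top\Gamma^{-1}\xi$. The covariance of this last variable with $\xi_l$ is $\tau(1-\tau)B_l(t_0)$. Hence $\operatorname{corr}(Z_1,Z_2)\ge c_3>0$, with $c_3$ independent of $z$. For $c_3z>z_{\alpha/2}$,

$$P(|Z_2|\le z_{\alpha/2}\mid Z_1>z)\le P\{N(0,1)\le z_{\alpha/2}-c_3z\}.$$

This is at most $\varepsilon$ for a sufficiently large fixed $z$.

(b) Let $h=\log n$ and $\beta_1\equiv\sigma h$, so that $b_1=h\Gamma\mathbf 1$. Both $\Gamma\mathbf 1=q\int\pi$ and $\Gamma^{-1}\mathbf 1$ are within $O(1)$ of $\mathbf 1$ in Euclidean norm. Expanding the squares shows that each of $\|s_1+e'\|_2^2$ and $\|\Gamma^{-1}s_1+e\|_2^2$ equals a deterministic number $h^2q\{1+o(1)\}$, plus $2h\mathbf 1^\top\xi+O_p(\sqrt q)$. The logarithm of the left side of (15) is therefore a deterministic number plus

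$$\frac{(1+\delta)\{\mathbf 1^\top\xi+o_p(\sqrt q)\}}{hq}.$$

Put $Z=\mathbf 1^\top\xi/\operatorname{sd}(\mathbf 1^\top\xi)$, noting that this standard deviation has order $\sqrt q$. We can choose $\nu\asymp h^{1+\delta}$ so that the selection event differs from $\{Z>z_{\alpha/2}\}$ by an event of probability $o(1)$.

Since $\int\pi=\Gamma\mathbf 1/q$, Lemma 2 shows that the error of the refitted time average is $\sigma q^{-1}\{\mathbf 1^\top\xi+o_p(\sqrt q)\}$. Its standardized value is $Z+o_p(1)$, so the conditional coverage tends to zero. ∎

## References

Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L., 2013. Valid post-selection inference. *Ann. Statist.* 41, 802–837.

Bobkov, S.G., Götze, F., Houdré, C., 2001. On Gaussian and Bernoulli covariance representations. *Bernoulli* 7, 439–451.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

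Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Combes, J.M., Thomas, L., 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

de Boor, C., 2001. *A Practical Guide to Splines*, revised ed. Springer.

Feng, L., Jiang, T., Li, X., Liu, B., 2024. Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. *Statist. Sinica* 34.

Gregory, K., Mammen, E., Wahl, M., 2021. Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49. arXiv:1603.07632.

Hastie, T., Tibshirani, R., 1993. Varying-coefficient models. *J. R. Stat. Soc. B* 55, 757–796.

Kim, M.-O., 2007. Quantile regression with varying coefficients. *Ann. Statist.* 35, 92–108.

Lee, J.D., Sun, D.L., Sun, Y., Taylor, J.E., 2016. Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

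Leeb, H., Pötscher, B.M., 2005. Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Lu, J., Kolar, M., Liu, H., 2020. Kernel meets sieve: post-regularization confidence bands for sparse additive model. *J. Amer. Statist. Assoc.* 115. arXiv:1503.02978.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Rügamer, D., Baumann, P.F.M., Greven, S., 2022. Selective inference for additive and linear mixed models. *Comput. Statist. Data Anal.* 167.

Tang, Y., Wang, H.J., Zhu, Z., 2013. Variable selection in quantile varying coefficient models with longitudinal data. *Comput. Statist. Data Anal.* 57, 435–449.

Wang, H.J., Zhu, Z., Zhou, J., 2009. Quantile regression in partially linear varying coefficient models. *Ann. Statist.* 37, 3841–3866.

Wang, T., Ma, Y., Wei, Y., 2026. Joint estimation and grouping of quantile association curves across multiple responses. arXiv:2611.02466.

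Wang, Y., Panigrahi, S., He, X., 2024. Asymptotically-exact selective inference for quantile regression. arXiv:2404.03059.

Yang, F., Barber, R.F., Jain, P., Lafferty, J., 2016. Selective inference for group-sparse linear models. *Adv. Neural Inf. Process. Syst.* 29.

Zhai, A., 2018. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 821–845.

Zhao, S., Witten, D., Shojaie, A., 2021. In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statist. Sci.* 36, 562–577.
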